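# Nonparametric Identification of Production Functions without Markov Productivity or Independent Demand Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utamaru (2026) identifies a production function from one cross-section, up to a shift $\Delta(k,l)$ in productivity. His theorem needs three conditionally independent input demands, injective integral operators, and a known response of one input to productivity. I obtain the same conclusion for Hicks-neutral technologies without these requirements. One flexible input suffices. With several, the demand shocks may be arbitrarily dependent, and every input may respond to every shock through an unknown nonlinear map. When the response of inputs to productivity has finite but unknown rank and returns are decreasing, identification holds for a generic productivity density. When demand has the index form implied by profit maximization, it holds whenever the log density of productivity is not an exponential polynomial, and no weaker condition on that density suffices. The ex-post output shock must be independent, but under stated conditions its distribution can be entirely unknown.

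## 1 Introduction

Empirical work on markups and misallocation starts from output elasticities. These are hard to recover because firms choose inputs knowing their own productivity (Marschak and Andrews 1944). The usual remedy assumes that productivity is a Markov process (Olley and Pakes 1996; Ackerberg, Caves, and Frazer 2015; Gandhi, Navarro, and Rivers 2020).

Utamaru (2026) proposes a static alternative. He treats three intermediate inputs as measurements of productivity and applies the theorem of Hu and Schennach (2008). His main result, Theorem 2, states that observationally equivalent structures differ only by a shift of productivity that depends on capital and labor.

Two of its assumptions are demanding. The first is that inputs are independent given productivity. Optimizing firms typically violate this even when input prices are independent, because each price moves every input (Appendix B). The second is the labeling assumption, which sets the conditional location of log materials equal to productivity. Under Hicks neutrality productivity is already measured in units of output, so labeling fixes the elasticity of materials with respect to productivity at one. A different value gives different output elasticities (Section 2.5).

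This paper shows that both assumptions can be dropped. The additional information comes from output. Changing a Hicks-neutral production function translates the conditional distribution of productivity by an amount that depends on the inputs. The marginal density of productivity is a common factor of all these conditional distributions, and its shape reveals the translation.

The assumptions are not nested with Utamaru's. I require Hicks neutrality, smooth positive densities, and an ex-post shock that is independent rather than mean independent. When demand shocks are dependent, I also restrict how inputs respond to productivity and assume decreasing returns. Table 1 summarizes the comparison.

**Table 1: Static identification up to $\Delta(k,l)$**

| | Flexible inputs | Demand shocks | Demand system | Injectivity and labeling | Productivity density |
|---|---|---|---|---|---|
| Utamaru (2026) | 3 | Independent | One shock per input | Required | Unrestricted |
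| Theorem 1 | 1 or more | Any dependence | Finite-rank response | No | Generic |
| Theorem 2 | 1 or more | Any dependence | Unknown map of indices | No | Log not an exponential polynomial |
| Proposition 2 | 2 or more | Two independent groups | Nonseparable | No | Generic |

*Notes: The last three rows use Assumption 1. When the law of the ex-post shock is unrestricted, that assumption includes a weak remnant of injectivity, imposed on exponential functions only.*

I make three contributions. First, I characterize observational equivalence for a large class of demand systems with dependent shocks (Theorem 1). Second, for index demand I determine exactly which productivity densities guarantee identification (Theorem 2). Third, I show that for profit-maximizing firms, data on quantities identify the flexible input elasticities and the joint distribution of unobserved input prices (Corollary 1).

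**Related literature.** The closest work is Utamaru (2026), to whom the question and the $\Delta(k,l)$ formulation are due. Hu, Huang, and Sasaki (2020) and Chow, Kasahara, and Sugita (2026) allow further unobservables in input demand but keep Markov productivity. Hoch (1958) uses the absence of correlation between productivity and optimization errors in a Cobb–Douglas model. Ben-Moshe and Genesove (2026) avoid instruments by using a boundary of the productivity distribution, whereas here the support is the real line.

Identification from non-normality goes back to Reiersøl (1950). Lewbel, Schennach, and Zhang (2024) treat what is, in my setting, one input with linear technology and linear demand. They do not need my tail restriction.

Several techniques are borrowed. Generic identification through differential equations appears in Ekeland, Heckman, and Nesheim (2004), Hoyer et al. (2009), and Zhang and Hyvärinen (2009). Taking mixed derivatives of a log density is standard in independent component analysis (Hyvärinen, Sasaki, and Turner 2019), as are counterexamples built from measure-preserving flows (Buchholz, Besserve, and Schölkopf 2022). Lemma 1 adapts the conditions and the argument of Gassiat, Le Corff, and Lehéricy (2022) and Hälvä et al. (2021).

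Section 2 presents the model and the results, and Section 3 concludes. The longer proofs are in the appendices.

## 2 Model and Identification

The argument has three steps. I first remove the ex-post shock. I then show that an equivalent structure is either a shift of the true one or has one specific degenerate form. Decreasing returns exclude the second possibility.

### 2.1 Model Setup

Log output is
$$
y=g(k,l,m)+\omega+\varepsilon. \tag{1}
$$
Here $m$ collects the logs of $d\ge1$ flexible inputs, $\omega$ is productivity, and $\varepsilon$ is an ex-post shock. The observed state is $x=(k,l,z)$, where $z$ contains controls. Write $q=g+\omega$ for planned output.

A *structure* $S$ consists of $g$ and, for each $x$, a law of $(\omega,m,\varepsilon)$. Two structures are *observationally equivalent* if they give the same law of $(y,m)$ for every $x$. All assumptions are conditional on $x$, which I usually suppress. Nothing is assumed about productivity over time.

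The vector $m$ ranges over a connected open set $\mathcal M\subset\mathbb R^d$ that does not depend on $x$. Smooth means infinitely differentiable. The function $g$ is continuous, and smooth in $m$. The log densities
$$
\lambda(u)=\log f_\omega(u),\qquad A(u,m)=\log f_{m\mid\omega}(m\mid u)
$$
are finite and smooth on $\mathbb R$ and $\mathbb R\times\mathcal M$.

Except in Proposition 2, inputs are generated by
$$
m=G(\omega,\tau). \tag{2}
$$
The map $G$ is unknown and smooth, and each $G(u,\cdot)$ is a diffeomorphism from $\mathbb R^d$ onto $\mathcal M$. The shock vector $\tau$ is independent of $\omega$ and has an arbitrary smooth positive density.

A *productivity path* is a curve $u\mapsto G(u,\tau)$ with $\tau$ fixed. Its velocity is the *response* $b$, defined by $b(u,G(u,\tau))=\partial_uG(u,\tau)$.

Demand has the *index form* if
$$
m=\Psi(\omega-\tau_1,\dots,\omega-\tau_d) \tag{3}
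$$
for an unknown diffeomorphism $\Psi$. This form arises when firms maximize profit at log prices $\tau$ (Appendix B). It also contains the linear demand system that Utamaru estimates, provided the loadings are nonzero and the shocks are independent of productivity.

### 2.2 Assumptions for Identification

**Assumption 1 (Ex-Post Shock).** *The shock $\varepsilon$ has mean zero and is independent of $(\omega,m)$. One of the following holds, the same one for all structures compared.*

*(i) The law of $\varepsilon$ is known, and its characteristic function is nonzero on a dense set.*

*(ii) The law of $\varepsilon$ is normal with unknown variance, and (c) below holds.*

*(iii) The law of $\varepsilon$ is unrestricted, and (a)–(c) hold:*

- *(a) For almost every $m$, $\mathbb E[e^{c\omega^2}\mid m]<\infty$ for some $c=c(m)>0$.*
- *(b) There is no $\zeta\in\mathbb C$ with $\mathbb E[e^{\zeta\omega}\mid m]=0$ almost surely.*
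- *(c) The pair $(\omega,m)$ is not distributed as $(\omega'+N,m)$ with $N$ nondegenerate normal and independent of $(\omega',m)$.*

*Role and economic content.* The assumption separates productivity from noise. Case (i) includes $\varepsilon=0$. Condition (c) excludes a normal component of productivity that has no bearing on inputs.

Under index demand there is a simple sufficient condition for (a)–(c): among $\omega,\tau_1,\dots,\tau_d$, some variable is sub-Gaussian and some variable has no normal convolution factor (Appendix A.2). Logistic productivity with correlated normal shocks is an example.

**Assumption 2 (Finite-Rank Response).** *For some finite $K$, smooth functions $\theta_i$, and smooth vector fields $V_i$, all unknown,*
$$
b(u,m)=\sum_{i=1}^K\theta_i(u)V_i(m).
$$

*Role and economic content.* Some restriction on $G$ is unavoidable, since any conditional law of inputs can be generated by shocks independent of productivity (Rosenblatt 1952). Assumption 2 covers index demand and, more generally,
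$$
m=\Psi\big(\gamma(\omega)-\Sigma(\omega)\tau\big), \tag{4}
$$
where the diffeomorphism $\Psi$, the smooth curve $\gamma$, and the smooth invertible matrix $\Sigma$ are unknown. Indeed, with $s=\Psi^{-1}(m)$,
$$
b(u,m)=D\Psi(s)\big[\gamma'(u)+\Sigma'(u)\Sigma(u)^{-1}(s-\gamma(u))\big],
$$
so $K\le d+d^2$. The level, dispersion, and correlation of input prices may thus all vary with productivity.

Let $\|M\|=\sum_he^{m_h}$, and fix a constant $\rho>0$ common to all structures.

**Assumption 3 (Decreasing Returns).** *(i) $e^{g}/\|M\|^\rho\to0$ as $\|M\|\to\infty$. (ii) Along some productivity path, as $u\to\infty$, $\|M\|\to\infty$ and $e^{g+u}/\|M\|^\rho$ does not tend to zero.*

*Role and economic content.* Take $\rho=1$. Part (i) says that the average product of flexible inputs vanishes when they expand at fixed productivity. Part (ii) holds if highly productive firms are large and their revenue covers the cost of these inputs. Appendix B derives both parts from profit maximization.

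The last assumption concerns the true structure only. For fixed $m$, let $\mathcal R_m$ be the set of functions of $u$ that are real polynomials in finitely many partial derivatives of $A$ evaluated at $(u,m)$. It includes the constants.

**Assumption 4 (Generic Productivity Density).** *The following holds for each $m$ in a dense subset of $\mathcal M$. If a polynomial in $\lambda'(u),\dots,\lambda^{(n)}(u)$ with coefficients in $\mathcal R_m$ vanishes on an open interval, then all its coefficients vanish on that interval.*

### 2.3 Interpretation of the Genericity Assumption

Assumption 4 says that the productivity density does not solve a differential equation dictated by the demand system. The next result shows that such a coincidence is exceptional, whatever the demand system. Let $C_b^\infty$ be the Fréchet space of smooth functions on $\mathbb R$ that are bounded together with each derivative.

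**Proposition 1 (Genericity).** *Fix $A$ and a smooth positive density $f_0$. For $\psi\in C_b^\infty$, let $f_\omega\propto f_0e^\psi$. Assumption 4 holds on a countable intersection of open dense subsets of $C_b^\infty$. It also holds with probability one under any law for $\psi$ under which finitely many derivatives at finitely many distinct points always have a joint density.*

The proof is in Appendix A.3, along with an explicit example.

### 2.4 Identification of the Production Function

#### 2.4.1 Identification within Each State

Fix $x$, and let $S$ and $\tilde S$ be observationally equivalent.

**Lemma 1 (Removal of the Ex-Post Shock).** *If both structures satisfy Assumption 1, they give the same law to $(q,m,\varepsilon)$.*

The proof is in Appendix A.1. By the lemma, both structures can be realized on the same $(q,m)$. Setting $\delta=\tilde g-g$ then gives
$$
\omega=\tilde\omega+\delta(m).
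$$
This change of variables has unit Jacobian. The joint log density of $(\tilde\omega,m)$ is therefore
$$
\tilde\lambda(v)+\tilde A(v,m)=\lambda(v+\delta(m))+A(v+\delta(m),m), \tag{5}
$$
and by continuity the equality holds everywhere.

Say that $S$ is *flat along* $\tilde S$ if $\omega$ is constant on every productivity path of $\tilde S$. That is, $v+\delta(\tilde G(v,\tilde\tau))$ does not depend on $v$. In this case $S$ credits inputs with all of the output growth that $\tilde S$ traces to higher productivity.

**Lemma 2 (Dichotomy).** *Let both structures satisfy Assumption 1. Let $\tilde S$ satisfy Assumption 2 and $S$ satisfy Assumption 4. Then either $\delta$ is constant or $S$ is flat along $\tilde S$.*

The proof is in Appendix C. It differentiates (5) repeatedly in $m$ and eliminates the unknown functions $\theta_i$. If neither alternative holds, what remains is a nontrivial differential equation for $\lambda$.

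**Lemma 3.** *If both structures satisfy Assumption 3, neither is flat along the other.*

*Proof.* Suppose $S$ is flat along $\tilde S$. On the path of $\tilde S$ given by Assumption 3(ii), $\tilde g+v=g+c$ for a constant $c$. Assumption 3(i) for $S$ then gives $e^{\tilde g+v}/\|M\|^\rho\to0$, a contradiction. The other case is symmetric. ∎

#### 2.4.2 Observational Equivalence

**Theorem 1 (Observational Equivalence with Dependent Shocks).** *Let $d\ge1$. Let $S$ and $\tilde S$ satisfy Assumptions 1–3, and let $S$ satisfy Assumption 4. The two structures are observationally equivalent if and only if there is a continuous function $\Delta(k,l)$ such that, for every $x$,*
$$
\tilde g=g-\Delta(k,l),\qquad(\tilde\omega,m,\tilde\varepsilon)\overset{d}{=}(\omega+\Delta(k,l),m,\varepsilon). \tag{6}
$$

*Proof.* Sufficiency follows from (1). For necessity, Lemmas 2 and 3 show that $\tilde g-g$ is constant in $m$ in each state. Fix $m_0\in\mathcal M$ and put $\Delta(k,l)=g(k,l,m_0)-\tilde g(k,l,m_0)$. This function is continuous and does not involve $z$. Lemma 1 gives the equality of laws. ∎

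Every continuous $\Delta$ occurs, because all the assumptions are preserved when productivity is translated within a state. The theorem places no bound on the rank of the competing structure and no genericity condition on it.

**Remark 1 (Without Decreasing Returns).** In a given state, equivalent structures that satisfy Assumptions 1, 2, and 4 yield at most $d+1$ production functions up to constants. To see this, take $n$ of them, no two of whose production functions differ by a constant. In $(q,m)$-space, let $\omega_j=q-g_j(m)$, and let $P_i$ be the velocity field of the productivity paths of structure $i$. Lemma 2 gives $d\omega_j(P_i)=\mathbb 1\{i=j\}$. The $n$ differentials $d\omega_j$ are therefore linearly independent in dimension $d+1$.

#### 2.4.3 An Exact Condition under Index Demand

Under index demand, Assumption 4 can be replaced by a condition that is checked by inspection. An *exponential polynomial* is a solution on $\mathbb R$ of a nontrivial homogeneous linear differential equation with constant coefficients. Equivalently, it is a finite sum of terms $c\,u^je^{au}$ with $a,c\in\mathbb C$.

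Normal and Gumbel log densities are exponential polynomials. Logistic and Student log densities are not, since they do not extend to entire functions.

**Theorem 2 (Index Demand).** *Consider structures with index demand that satisfy Assumptions 1 and 3.*

*(a) Suppose that, in each state, $S$ satisfies at least one of the following:*

- *the log density of productivity is not an exponential polynomial;*
- *the shocks $\tau_1,\dots,\tau_d$ are mutually independent, and none of their log densities is an exponential polynomial.*

*Then $\tilde S$ is observationally equivalent to $S$ if and only if (6) holds for a continuous $\Delta$.*

*(b) Let $f$ be any density whose logarithm is an exponential polynomial. For some $d$ there is a continuum of observationally equivalent structures, all with productivity density $f$ and $\varepsilon=0$, whose output elasticities are pairwise different.*

The proof is in Appendix D. A productivity density thus guarantees identification for all $d$ and all shock distributions if and only if its logarithm is not an exponential polynomial. The second condition in (a) allows normal $\omega$.

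#### 2.4.4 Conditionally Independent Demands

Utamaru's nonseparable demands need not have finite rank. Equation (5) handles them directly, without Assumptions 2 and 3.

Split the inputs into two given nonempty groups, and let subscripts denote partial derivatives. Call a group *relevant* if there is no nonempty open set of $m$ on which $A_{uj}(u,m)=0$ for all $u$ and all inputs $j$ in the group.

**Proposition 2.** *Let $S$ and $\tilde S$ satisfy Assumption 1, and let the two groups be independent given productivity in both. Suppose that $S$ satisfies Assumption 4 and that both groups are relevant in $S$. Then the structures are observationally equivalent if and only if (6) holds for a continuous $\Delta$.*

*Proof.* Suppose the structures are equivalent, and take $i$ and $j$ in different groups. Then $A_{ij}=\tilde A_{ij}=0$. Differentiating (5) in $m_i$ and $m_j$ gives
$$
(\lambda''+A_{uu})\delta_i\delta_j+(\lambda'+A_u)\delta_{ij}+A_{ui}\delta_j+A_{uj}\delta_i=0.
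$$
Assumption 4 yields $\delta_i\delta_j=\delta_{ij}=0$ on a dense set, and hence everywhere. On the open set where $\delta_i\ne0$, it follows that $\delta_j=0$ and $A_{uj}=0$ for all $u$ and every $j$ in the other group. By relevance this set is empty. So $\delta$ is constant, and the proof of Theorem 1 applies. ∎

Taking materials as one group permits arbitrary dependence between electricity and water, which Utamaru regards as the leading threat to his assumption.

### 2.5 Limits of Identification

Three examples, each in a single state, explain why the new assumptions are there.

**Labeling is not a normalization.** Let $m_h=\omega+\tau_h$ for $h=1,2,3$, with all four variables independent standard normal, and let $\varepsilon\sim N(0,3/4)$. Given $m$, productivity is normal with mean $\bar\omega=\sum_hm_h/4$ and variance $1/4$. The two equations
$$
y=g+\omega+\varepsilon,\qquad y=(g-\bar\omega)+2\omega
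$$
both give $y\mid m\sim N(g+\bar\omega,1)$. With productivity $2\omega$, the second is Hicks-neutral and each of its elasticities is lower by $1/4$. Among Utamaru's assumptions, only labeling rejects it.

With productivity $\omega$, the second equation is an equivalent technology that satisfies labeling too. For general technologies, his Theorem 2 therefore needs a further restriction, such as the known law of $\varepsilon$ used in his Appendix C.

**Mean independence cannot replace independence.** Suppose $\mathbb E|\omega|<\infty$, put $\bar\omega=\mathbb E[\omega\mid m]$, and fix $\kappa\in(0,1)$. Let $\omega'$ equal $\omega$ with probability $\kappa$, and otherwise be a fresh draw from the law of $\omega$ given $m$. Then $(\omega',m)\overset d=(\omega,m)$ and
$$
\mathbb E[y\mid\omega',m]=\big[g+(1-\kappa)\bar\omega\big]+\kappa\omega'.
$$
The technology in brackets fits the data with productivity $\kappa\omega'$ and a mean-independent shock. The demand system is unchanged apart from the units of productivity.

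**Condition (c) cannot be dropped.** Let $\omega$ be logistic and let $\tau,\varepsilon$ be standard normal, all independent. Set
$$
m=4(\omega-\tau),\qquad y=\tfrac34m+\omega+\varepsilon.
$$
The variables $\tilde\omega=2\omega-\tau+\varepsilon$ and $\tilde\tau=\tau+\varepsilon$ are independent, and
$$
m=2(\tilde\omega-\tilde\tau),\qquad y=\tfrac12m+\tilde\omega.
$$
The first structure meets every hypothesis of Theorem 2(a) with $\rho=1$. The second fails only condition (c).

### 2.6 Implications for Empirical Applications

The shift in (6) leaves the flexible input elasticities unchanged. The elasticities used in the markup formula of De Loecker and Warzynski (2012) are therefore point identified.

**Corollary 1 (Unobserved Input Prices).** *Consider firms that maximize profit as in Appendix B, at unobserved log prices that are independent of productivity and have any smooth positive joint density. Suppose Assumption 1 holds and the true log density of productivity is not an exponential polynomial. Then the law of $(y,m)$ given $x$ identifies the flexible input elasticities and the joint distribution of prices.*

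*Proof.* Appendix B verifies the index form and Assumption 3, so Theorem 2(a) applies. The log price of input $h$ equals $q-m_h+\log(\partial g/\partial m_h)$, and the law of $(q,m)$ is identified by Lemma 1. ∎

The remaining indeterminacy has the form found by Utamaru, so his exclusion and homotheticity restrictions address it in the same way. If labor is flexible, it can be included in $m$, and $\Delta$ then depends on capital alone.

## 3 Conclusion

A single cross-section can identify flexible input elasticities without three inputs, independent demand shocks, or a known response of materials to productivity. The shape of the productivity distribution supplies the information, generically under finite-rank demand and under an explicit and sharp condition under index demand.

Two questions remain open. I have not constructed an estimator, and precision is likely to be poor near the normal model. In addition, the counterexamples in Theorem 2(b) are not required to satisfy the firm's first-order conditions. Imposing those conditions may remove some or all of the exceptional densities.

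## References

Ackerberg, D., K. Caves, and G. Frazer (2015). "Identification Properties of Recent Production Function Estimators." *Econometrica* 83, 2411–2451.

Ben-Moshe, D., and D. Genesove (2026). "Assignment at the Frontier: Identifying the Frontier Structural Function and Bounding Mean Deviations." arXiv:2504.19832.

Buchholz, S., M. Besserve, and B. Schölkopf (2022). "Function Classes for Identifiable Nonlinear Independent Component Analysis." arXiv:2208.06406.

Chow, C. P., H. Kasahara, and Y. Sugita (2026). "Identification and Estimation of Production Function and Consumer Demand Function under Monopolistic Competition from Revenue Data." arXiv:2603.01492.

De Loecker, J., and F. Warzynski (2012). "Markups and Firm-Level Export Status." *American Economic Review* 102, 2437–2471.

Ekeland, I., J. Heckman, and L. Nesheim (2004). "Identification and Estimation of Hedonic Models." *Journal of Political Economy* 112, S60–S109.

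Gandhi, A., S. Navarro, and D. Rivers (2020). "On the Identification of Gross Output Production Functions." *Journal of Political Economy* 128, 2973–3016.

Gassiat, E., S. Le Corff, and L. Lehéricy (2022). "Deconvolution with Unknown Noise Distribution Is Possible for Multivariate Signals." *Annals of Statistics* 50, 303–323.

Hälvä, H., S. Le Corff, L. Lehéricy, J. So, Y. Zhu, E. Gassiat, and A. Hyvärinen (2021). "Disentangling Identifiable Features from Noisy Data with Structured Nonlinear ICA." arXiv:2106.09620.

Hoch, I. (1958). "Simultaneous Equation Bias in the Context of the Cobb–Douglas Production Function." *Econometrica* 26, 566–578.

Hölder, O. (1887). "Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen." *Mathematische Annalen* 28, 1–13.

Hoyer, P., D. Janzing, J. Mooij, J. Peters, and B. Schölkopf (2009). "Nonlinear Causal Discovery with Additive Noise Models." *Advances in Neural Information Processing Systems* 21.

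Hu, Y., G. Huang, and Y. Sasaki (2020). "Estimating Production Functions with Robustness against Errors in the Proxy Variables." *Journal of Econometrics* 215, 375–398.

Hu, Y., and S. Schennach (2008). "Instrumental Variable Treatment of Nonclassical Measurement Error Models." *Econometrica* 76, 195–216.

Hyvärinen, A., H. Sasaki, and R. Turner (2019). "Nonlinear ICA Using Auxiliary Variables and Generalized Contrastive Learning." *Proceedings of AISTATS*.

Lewbel, A., S. Schennach, and L. Zhang (2024). "Identification of a Triangular Two Equation System without Instruments." *Journal of Business & Economic Statistics* 42, 14–25.

Marschak, J., and W. Andrews (1944). "Random Simultaneous Equations and the Theory of Production." *Econometrica* 12, 143–205.

Olley, G. S., and A. Pakes (1996). "The Dynamics of Productivity in the Telecommunications Equipment Industry." *Econometrica* 64, 1263–1297.

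Reiersøl, O. (1950). "Identifiability of a Linear Relation between Variables Which Are Subject to Error." *Econometrica* 18, 375–389.

Rosenblatt, M. (1952). "Remarks on a Multivariate Transformation." *Annals of Mathematical Statistics* 23, 470–472.

Utamaru, R. (2026). "Nonparametric Identification and Estimation of Production Functions Invariant to Productivity Dynamics." arXiv:2604.04458.

Zhang, K., and A. Hyvärinen (2009). "On the Identifiability of the Post-Nonlinear Causal Model." *Proceedings of UAI*.

## Appendix A. Identification Details

### A.1 Proof of Lemma 1

Let $L_m(\zeta)=\mathbb E[e^{\zeta q}\mid m]$, and let $\phi$ be the characteristic function of $\varepsilon$. For all $m$ in a set $\mathcal M_0$ of full measure, observational equivalence gives
$$
L_m(it)\phi(t)=\tilde L_m(it)\tilde\phi(t),\qquad t\in\mathbb R. \tag{7}
$$
Since the shock is independent of $(q,m)$, it suffices to show that $\phi=\tilde\phi$ and $L_m(it)=\tilde L_m(it)$.

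*Case (i).* Cancel $\phi=\tilde\phi$ on a dense set and use continuity.

*Case (ii).* If the variances satisfy $\sigma^2>\tilde\sigma^2$, then (7) shows that $(\tilde q,m)\overset d=(q+N,m)$ for an independent nondegenerate normal $N$. Subtracting $\tilde g(m)$ contradicts (c) for $\tilde S$. By symmetry the variances agree, and case (i) applies.

*Case (iii).* Shrink $\mathcal M_0$ so that (a) holds on it for both structures. Since $|\zeta\omega|\le c\omega^2+|\zeta|^2/4c$, the functions $L_m$ and $\tilde L_m$ are entire of order at most two.

Near $t=0$, (7) gives $\tilde L_m(it)/L_m(it)=\phi(t)/\tilde\phi(t)$. By the identity theorem, the meromorphic function $R=\tilde L_m/L_m$ is the same for all $m\in\mathcal M_0$. For each $\zeta$, condition (b) supplies an $m\in\mathcal M_0$ with $L_m(\zeta)\neq0$, so $R$ has no poles. By symmetry it has no zeros.

Hadamard's factorization theorem implies that two entire functions of order at most two with the same zeros, counted with multiplicity, differ by the exponential of a polynomial of degree at most two. Since $R(0)=1$ and $R>0$ on the real line,
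$$
R(\zeta)=\exp(a_1\zeta+a_2\zeta^2),\qquad a_1,a_2\in\mathbb R.
$$
If $a_2>0$, then $(\tilde q,m)\overset d=(q+a_1+N,m)$ with independent $N\sim N(0,2a_2)$. This contradicts (c) for $\tilde S$. Likewise $a_2<0$ contradicts (c) for $S$.

So $a_2=0$. The zeros of $L_m$ are isolated, so (7) and continuity give $\phi(t)=e^{ia_1t}\tilde\phi(t)$ for all $t$. Both shocks have mean zero, and hence $a_1=0$. ∎

### A.2 Primitive Conditions under Index Demand

Under (3), any difference of two variables among $\omega,\tau_1,\dots,\tau_d$ is a function of $m$.

Suppose one of these variables, $U$, satisfies $\mathbb Ee^{cU^2}<\infty$ for some $c>0$. Then (a) holds, because $\omega-U$ is a function of $m$. If (b) failed at $\zeta$, then $\mathbb E[e^{\zeta U}\mid m]=0$. Put $U'=\tau_1$ if $U=\omega$, and $U'=\omega$ otherwise. By independence, for every real $t$,
$$
0=\mathbb E\big[e^{\zeta U}e^{it(U-U')}\big]=\mathbb E\big[e^{(\zeta+it)U}\big]\,\mathbb E\big[e^{-itU'}\big].
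$$
The last factor is nonzero for small $t$. The entire function $\zeta\mapsto\mathbb Ee^{\zeta U}$ would then vanish on a segment, which is impossible.

If (c) failed, subtracting functions of $m$ from $\omega$ would show that each of $\omega,\tau_1,\dots,\tau_d$ has a normal factor. Logistic and Student laws have none, since their characteristic functions decay only exponentially.

### A.3 Proof of Proposition 1

Fix $m$ in a countable dense subset of $\mathcal M$, and an open interval $I$ with rational endpoints. The restrictions to $I$ of the functions in $\mathcal R_m$ form a vector space with an at most countable basis $e_1,e_2,\dots$.

Take any finite list $F_1,\dots,F_N$ of distinct products $e_a(u)p^\alpha$, where $p^\alpha$ is a monomial on $\mathbb R^n$. These are linearly independent continuous functions on $I\times\mathbb R^n$. Hence $\det[F_i(u_j,p_j)]\ne0$ for some points $(u_j,p_j)$, $j\le N$. By continuity the $u_j$ can be chosen distinct. With the $u_j$ fixed, the determinant is a nonzero polynomial in $(p_1,\dots,p_N)$.

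Now substitute $p_j=(\lambda'(u_j),\dots,\lambda^{(n)}(u_j))$, where $\lambda=\log f_0+\psi+\text{const}$. This is a continuous affine surjection from $C_b^\infty$ onto $\mathbb R^{nN}$, and so an open map. The determinant is therefore nonzero on an open dense set of $\psi$. Under the stated condition on its law, that set has probability one.

Intersect these sets over the countably many choices of $m$, $I$, and the list. On the intersection, the products $e_a(u)p^\alpha$ evaluated along the derivatives of $\lambda$ are linearly independent on $I$. This is Assumption 4 for rational intervals, and every open interval is a union of those. ∎

*An example.* In (4), let $\Psi$ be arbitrary, $\Sigma$ the identity, $\tau$ normal with any positive definite covariance, and $\gamma$ polynomial. Then $A$ is polynomial in $u$, so $\mathcal R_m\subset\mathbb R[u]$. Take $f_\omega(u)\propto1/\Gamma(1+u^2)$, so that $\lambda'(u)=-2u\,(\Gamma'/\Gamma)(w)$ with $w=1+u^2$.

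If Assumption 4 failed, $\Gamma'/\Gamma$ and its derivatives would be algebraically dependent over $\mathbb R(u)$. They would then be dependent over $\mathbb R(w)$, of which $\mathbb R(u)$ is an algebraic extension. This contradicts the theorem of Hölder (1887) that $\Gamma$ satisfies no nontrivial algebraic differential equation with rational function coefficients.

## Appendix B. Microfoundations of Input Demand

Write $M=(e^{m_1},\dots,e^{m_d})$ and $F(M)=e^{g}$. Suppose $F$ has a negative definite Hessian on the open positive orthant, and $\nabla F$ maps that orthant onto itself. Then $\nabla F$ is a diffeomorphism.

The firm maximizes $e^\omega F(M)-\sum_he^{p_h}M_h$, where $p_h$ is the log relative price of input $h$, inclusive of any wedge. With exponentials and logarithms taken componentwise, the first-order conditions give
$$
m=\Psi(\omega\mathbf 1-p),\qquad\Psi(s)=\log\,(\nabla F)^{-1}(e^{-s}).
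$$
If $p=\tau$, this is (3). If $p=\pi(\omega)+\Sigma(\omega)\tau$, it is (4) with $\gamma(u)=u\mathbf 1-\pi(u)$.

Suppose that, as $u\to\infty$, each $\pi_h(u)$ is bounded below and each $\gamma_h(u)\to\infty$. This includes the case $p=\tau$. I show that Assumption 3 holds with $\rho=1$.

For part (i), given $\epsilon>0$ choose $M_\epsilon$ with $\nabla F(M_\epsilon)=\epsilon\mathbf 1$. Concavity gives $F(M)\le F(M_\epsilon)+\epsilon\|M\|$.

For part (ii), take the path with $\tau=0$. Concavity and $F>0$ imply $F(M)\ge\nabla F(M)\cdot M$. Hence $e^uF(M)\ge\sum_he^{\pi_h(u)}M_h\ge c\|M\|$ for some $c>0$ and all large $u$.

It remains to show that $\|M\|\to\infty$. Along the path $\nabla F(M)\to0$. If $\|M\|\le C$ along a sequence $u\to\infty$, concavity and monotonicity would give
$$
F(2C\mathbf 1)\le F(M)+o(1)\le F(C\mathbf 1)+o(1).
$$
This is impossible, since $F$ is strictly increasing.

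Finally, consider Cobb–Douglas technology with positive elasticities $\beta$ whose sum is below one. Up to a constant,
$$
m=\Big(I+\frac{\mathbf 1\beta^\top}{1-\beta^\top\mathbf 1}\Big)(\omega\mathbf 1-p).
$$
Every entry of this matrix is positive. Conditionally independent prices with finite positive variances therefore make every pair of inputs positively correlated given productivity.

## Appendix C. Proof of Lemma 2

Write $\tilde b=\sum_{i\le K}\theta_iV_i$, and let $\Lambda(v,m)$ denote either side of (5).

*Step 1: A linear identity.* The change of variables formula reads
$$
\tilde A(v,\tilde G(v,\tau))+\log|\det D_\tau\tilde G(v,\tau)|=\log f_{\tilde\tau}(\tau).
$$
Differentiating in $v$ gives $\partial_v\tilde A+\tilde b\cdot\nabla_m\tilde A+\operatorname{div}_m\tilde b=0$. Define three vectors in $\mathbb R^{K+1}$:
$$
\xi(v)=\big(1,(\theta_i(v))_i\big),\qquad\nu(m)=\big(1,(V_i\cdot\nabla\delta)_i\big),
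$$
$$
w(v,m)=\big(\partial_v\Lambda,\ (V_i\cdot\nabla_m\Lambda+\operatorname{div}V_i)_i\big).
$$
The identity becomes
$$
\xi(v)\cdot w(v,m)=\tilde\lambda'(v). \tag{8}
$$
By the right side of (5),
$$
w=(\lambda'+A_u)\,\nu+\big(0,(V_i\cdot\nabla_mA+\operatorname{div}V_i)_i\big), \tag{9}
$$
where $\lambda'$ and the derivatives of $A$ are evaluated at $u=v+\delta(m)$.

*Step 2: Differentiation in the inputs.* Let $U=\{m:\nabla\delta(m)\neq0\}$. Take $m_0\in U$ in the dense set of Assumption 4, and a coordinate $j$ with $\kappa=\partial_j\delta(m_0)\ne0$. Write $\nu=\nu(m_0)$.

For $n\ge1$, let $w_n(u)$ be $\partial^nw/\partial m_j^n$, taken at fixed $v$ and evaluated at $(v,m)=(u-\delta(m_0),m_0)$. The right side of (8) does not involve $m$, so
$$
\xi(u-\delta(m_0))\cdot w_n(u)=0. \tag{10}
$$
By (9) and the chain rule,
$$
w_n(u)=\kappa^n\lambda^{(n+1)}(u)\,\nu+\sum_{i=1}^nc_{ni}\lambda^{(i)}(u)+R_n(u), \tag{11}
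$$
where the $c_{ni}$ are constant vectors and $R_n$ has entries in $\mathcal R_{m_0}$.

*Step 3: Elimination.* I claim that $\xi\cdot\nu=0$ for all $u$. Otherwise $\xi\cdot\nu\ne0$ throughout some open interval $J$.

By (10), at each $u$ all the $w_n$ lie in the $K$-dimensional space $\xi^\perp$. There is therefore a least $n\le K+1$ such that the exterior product $w_1\wedge\dots\wedge w_n$ vanishes identically on $J$.

By (11), each coordinate of this product is a polynomial in $\lambda',\dots,\lambda^{(n+1)}$ with coefficients in $\mathcal R_{m_0}$. By Assumption 4, all these coefficients vanish on $J$. So does the formal derivative of each polynomial with respect to $\lambda^{(n+1)}$. That variable occurs only in $w_n$, and hence
$$
\kappa^n\,w_1\wedge\dots\wedge w_{n-1}\wedge\nu=0\quad\text{on }J. \tag{12}
$$
By the minimality of $n$, the vectors $w_1,\dots,w_{n-1}$ are linearly independent at some point of $J$; the list is empty if $n=1$. They lie in $\xi^\perp$, while $\nu$ does not. The product in (12) is thus nonzero at that point, a contradiction.

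*Step 4: Connectedness.* The derivative of $\omega$ along the productivity paths of $\tilde S$ is the continuous function
$$
D(v,m)=1+\tilde b(v,m)\cdot\nabla\delta(m)=\xi(v)\cdot\nu(m).
$$
By Step 3 and density, $D=0$ for $m\in U$. For $m\notin U$, $D=1$. Since $\mathbb R\times\mathcal M$ is connected, $U$ is either empty or all of $\mathcal M$. In the first case $\delta$ is constant. In the second, $S$ is flat along $\tilde S$. ∎

## Appendix D. Proof of Theorem 2

### D.1 Part (a)

As in Theorem 1, it suffices to show that observational equivalence makes $\delta$ constant in each state.

*Step 1: A map that commutes with translation.* Write $\eta=(\eta_0,\dots,\eta_d)=(\omega,\tau)$. The map $H:\eta\mapsto(q,m)$ is a diffeomorphism from $\mathbb R^{d+1}$ onto $\mathbb R\times\mathcal M$. Adding $c$ to every coordinate of $\eta$ adds $c$ to $q$ and leaves $m$ unchanged. Therefore $\Phi=H^{-1}\circ\tilde H$ satisfies
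$$
\Phi(\tilde\eta+c\mathbf 1)=\Phi(\tilde\eta)+c\mathbf 1. \tag{13}
$$
In particular, all derivatives of $\Phi$ are constant along lines in the direction $\mathbf 1$, and $\sum_{j=0}^d\partial_j\Phi_h=1$ for every $h$.

By Lemma 1, I may take $\eta=\Phi(\tilde\eta)$. Then
$$
\tilde\lambda(\tilde\eta_0)+\log f_{\tilde\tau}(\tilde\eta_1,\dots,\tilde\eta_d)=\log f_\eta(\Phi(\tilde\eta))+\log|\det D\Phi(\tilde\eta)|. \tag{14}
$$

*Step 2: One coordinate.* Suppose $\eta_h$ is independent of the remaining coordinates $\eta_{-h}$, and its log density $\lambda_h$ is not an exponential polynomial. I claim that
$$
\text{either}\quad\partial_0\Phi_h\equiv0\quad\text{or}\quad\Phi_h=\tilde\eta_0+\text{const}. \tag{15}
$$

Write $\log f_\eta=\lambda_h(\eta_h)+B(\eta_{-h})$. Fix $\eta_{-h}$ and an index $j\ge1$. Let $W$ be the space of functions of $c\in\mathbb R$ spanned by the constant $1$ and the first and second partial derivatives of $B$ at $\eta_{-h}+c\mathbf 1$. This space is finite dimensional.

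Let $\eta_h=r$ vary and set $\tilde\eta=\Phi^{-1}(\eta)$. Apply $\partial_0\partial_j$ to (14) and evaluate at $\tilde\eta+c\mathbf 1$. The left side vanishes. By (13), the derivatives of $\Phi$ and of the Jacobian term do not depend on $c$. Hence, as functions of $c$,
$$
\beta(r)\lambda_h''(r+\cdot)+\alpha(r)\lambda_h'(r+\cdot)\in W, \tag{16}
$$
where $\beta=\partial_0\Phi_h\,\partial_j\Phi_h$ and $\alpha=\partial_0\partial_j\Phi_h$ are continuous in $r$. The space $W$ does not depend on $r$.

Suppose $\beta\ne0$ on an open interval containing $r_0$, and put $\mu(r)=\exp\int_{r_0}^r\alpha/\beta$. Then (16) says that $\partial_r[\mu(r)\lambda_h'(r+\cdot)]\in W$. A finite-dimensional space of functions is closed under pointwise limits. Integrating in $r$ therefore shows that, on the interval,
$$
\lambda_h'(r+\cdot)\in W'=W+\mathbb R\,\lambda_h'(r_0+\cdot).
$$
Differentiating repeatedly in $r$ puts every $\lambda_h^{(n)}(r_0+\cdot)$, $n\ge1$, in $W'$. These functions are then linearly dependent, so $\lambda_h$ is an exponential polynomial, contrary to hypothesis.

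Thus $\partial_0\Phi_h\,\partial_j\Phi_h=0$ everywhere, for each $j\ge1$. Summing over $j$ gives
$$
\partial_0\Phi_h\,(1-\partial_0\Phi_h)=0.
$$
By continuity, $\partial_0\Phi_h$ is identically zero or identically one. In the latter case $\partial_j\Phi_h=0$ for all $j\ge1$. This proves (15).

*Step 3: The condition on productivity.* Apply (15) with $h=0$. The first alternative says that $S$ is flat along $\tilde S$, which Lemma 3 excludes. The second says that $\delta$ is constant.

*Step 4: The condition on the shocks.* Apply (15) to each $h\ge1$. The second alternative would give $\tilde\omega=\tau_h+\text{const}$. Then $\tilde S$ would be flat along $S$, which Lemma 3 excludes. So $\partial_0\Phi_h\equiv0$ for every $h\ge1$. Hence $\tau$ is a function of $\tilde\tau$ and is independent of $\tilde\omega$.

Write $\tilde\omega=\chi(\omega,\tau)$. Differentiating $\chi(\Phi(\tilde\eta))=\tilde\eta_0$ in $\tilde\eta_0$ gives $\partial_\omega\chi\cdot\partial_0\Phi_0=1$. So $\chi(\cdot,\tau)$ is strictly monotone, in the same direction for all $\tau$.

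The vector $\tau$ is independent of $\omega$ and also of $\tilde\omega$. For almost every $\tau$, the map $\chi(\cdot,\tau)$ therefore carries the law of $\omega$ to that of $\tilde\omega$. Both distribution functions are continuous and strictly increasing, so only one monotone map with the given direction does this. By continuity $\chi$ does not depend on $\tau$. Equation (13) then gives $\chi(\omega)=\omega+\text{const}$, so $\delta$ is constant. ∎

### D.2 Part (b)

Let $\lambda=\log f$. Its translates span a space $E$ of finite dimension $N$. Take $d=N+2$, and let $\eta_0,\dots,\eta_d$ be independent with density $f$. Fix $\beta\in(0,\rho)$ and set
$$
m_h=\frac{\eta_0-\eta_h}{\rho-\beta},\qquad g=\frac\beta d\sum_hm_h,\qquad\varepsilon=0.
$$
Assumption 3 holds, since $e^g\le\|M\|^\beta$ and $e^{g+u}/\|M\|^\rho$ is constant on the path $\tau=0$.

Decompose $\eta=\bar\eta+c\mathbf 1$, with $\bar\eta$ in the $d$-dimensional hyperplane $\mathbf 1^\perp$. Define the smooth map
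$$
Q:\mathbf 1^\perp\to E,\qquad Q(\bar\eta)=\sum_{h=0}^d\lambda(\bar\eta_h+\cdot).
$$
The log density of $\eta$ at $\bar\eta+c\mathbf 1$ is $Q(\bar\eta)(c)$.

The rank of $Q$ is at most $d-2$. Near a point of maximal rank, the constant rank theorem gives coordinates $(a_1,\dots,a_d)$ in which $Q$ does not depend on $a_1$ or $a_2$. Write Lebesgue measure as $J(a)\,da$, and choose a nonzero smooth $\varphi$ with compact support in this chart. The vector field
$$
Z=J^{-1}\big(\partial_2\varphi\,\partial_{a_1}-\partial_1\varphi\,\partial_{a_2}\big)
$$
is nonzero, compactly supported, and divergence free, and it annihilates $Q$. Its flow $T_t$ preserves both Lebesgue measure and $Q$. Since $Q$ is symmetric in $\bar\eta_0,\dots,\bar\eta_d$, I may permute these coordinates so that the $\bar\eta_0$-component $Z_0$ is not identically zero.

Put $\tilde\eta=T_t(\bar\eta)+c\mathbf 1$. This vector has the same law as $\eta$. The inputs are a diffeomorphic function of $\bar\eta$, hence of $T_t(\bar\eta)$, hence of $(\tilde\eta_0-\tilde\eta_h)_{h\ge1}$. Demand therefore has the index form in $\tilde\eta$.

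The difference $\delta_t=\eta_0-\tilde\eta_0$ is a smooth, compactly supported function of $m$, and
$$
y=(g+\delta_t)+\tilde\eta_0.
$$
This defines an observationally equivalent structure. It satisfies Assumption 3, because it agrees with the original outside a compact set of inputs.

Finally, $\partial_t\delta_t|_{t=0}=-Z_0\not\equiv0$, so the functions $\delta_t$ are pairwise distinct for small $t$. They have compact support, so no two differ by a constant, and their gradients are pairwise distinct. ∎
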